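\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newcommand{\qed}{\rule{7pt}{7pt}}
\newcommand{\proofof}[1]{\smallskip\par\noindent{\sl Proof of #1}:\enspace}
\newenvironment{proof}{\noindent {\it Proof\/}:}{$\qed$ \medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cut}{\mathrm{cut}}

\begin{document}

\title{On Improving the $\frac12\OPT+\frac14W$ Guarantee for MAX SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized greedy algorithm for MAX SAT satisfies clauses of expected weight at least $\frac12\OPT+\frac14W$, where $W$ is the total weight. In other words, it recovers half of the amount by which the optimum exceeds $W/2$. We ask how large a fraction can be recovered in polynomial time. We give a randomized algorithm that recovers a fraction $0.62$ on all instances. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no algorithm recovers more than $3\sqrt5-6\approx0.708$, even if clauses have at most four literals. Under the same assumptions we settle the question for MAX 2SAT. There is an explicitly defined constant $\alpha_2$, numerically about $0.873$, such that every smaller fraction can be recovered and no larger one can.
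\end{abstract}

\section{Introduction}

An instance of MAX SAT consists of boolean variables $x_1,\ldots,x_n$ and clauses $C_1,\ldots,C_m$ with weights $w_j\ge0$. Each clause is a nonempty disjunction of literals on distinct variables. We seek an assignment $S$ that maximizes the weight $w(S)$ of the satisfied clauses. Let $\OPT$ be the maximum and let $W=\sum_jw_j$. In MAX 2SAT every clause has at most two literals.

Poloczek and Schnitger \cite{PS}, Van Zuylen \cite{vZ}, and Buchbinder, Feldman, Naor, and Schwartz \cite{BFNS} gave randomized greedy $\frac34$-approximation algorithms for MAX SAT. Poloczek, Williamson, and Van Zuylen \cite{PWZ} analyze the last two by tracking a bound that starts at $W/2$. Both for these algorithms and for a deterministic LP rounding algorithm, they prove that the expected weight is at least $\frac12\OPT+\frac14W$. This is a stronger statement than a ratio of $\frac34$. Let us say that an algorithm has {\em coefficient} $\alpha$ if on every instance
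$$E[w(S)]-\frac W2\ \ge\ \alpha\left(\OPT-\frac W2\right).$$
Equivalently, it is an $\alpha$-approximation algorithm for the {\em advantage} $2w(S)-W$, the satisfied weight minus the unsatisfied weight. The algorithms of \cite{PWZ} have coefficient $\frac12$.

Coefficient $\alpha$ implies ratio $(1+\alpha)/2$. Hence $\frac12$ is optimal for algorithms that set the variables online, by results of Poloczek \cite{Pol} and Lalani \cite{Lal}. Semidefinite programming gives better ratios: $0.7968$ is due to Avidor, Berkovitch, and Zwick \cite{ABZ}, and a recent preprint obtains $\frac56$ \cite{FiveSix}. However, a ratio of $\frac56$ promises no advantage at all when $\OPT\le\frac35W$, and we know of no earlier algorithm for MAX SAT with a proven coefficient above $\frac12$. On the negative side, H\aa stad's theorem \cite{Has} rules out coefficients above $\frac34$. The recent result of Brakensiek, Huang, Potechin, and Zwick \cite{BHPZ} rules out $\frac34$ itself under the Unique Games Conjecture (UGC) \cite{Khot}.

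We improve both bounds, and we make them meet for MAX 2SAT. The negative statements below assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{itemize}
\item For MAX SAT, there is a randomized polynomial-time algorithm with coefficient $0.62$, and none with coefficient above $3\sqrt5-6\approx0.708$.
\item For MAX 2SAT, there is such an algorithm for every coefficient below the constant $\alpha_2\approx0.873$ of Section \ref{sec:two}, and for no coefficient above it.
\end{itemize}
The first algorithm guarantees $0.62\,\OPT+0.19\,W$. Its worst-case ratio guarantee is only $0.81$, but its bound exceeds $\frac56\OPT$ whenever $\OPT\le0.89\,W$. We do not close the gap between $0.62$ and $0.708$.

The main idea is as follows. A unit clause can contribute negatively to the advantage. So a rounding that is analyzed clause by clause must give each variable a bias of exactly $\alpha$ times its bias in the relaxation, and we can choose only how to lose the rest. For MAX SAT we first round without losing any bias, and then flip each variable independently. The flips take care of long clauses, and short clauses need only a guarantee for pairs of literals. For MAX 2SAT we lose the bias by moving the rounding thresholds. The main step is then to show that the worst pairs are those with equal biases, since such pairs can be turned into hard instances.

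Several ingredients come from earlier work. Threshold rounding is due to Lewin, Livnat, and Zwick \cite{LLZ}, and its version with linearly scaled biases to Austrin \cite{Aus}. Raghavendra and Tan \cite{RT} analyzed the unscaled version by computer. Our Lemma \ref{lem:pair} is their inequality with a slightly weaker constant, which we prove by hand. Random flips were used for long clauses in \cite{AE,ABZ}, and Goemans and Williamson \cite{GW} analyzed clauses through their pairs of literals. Austrin, Benabbas, and Georgiou \cite{ABG} studied scaled biases for MAX BISECTION, and their computations implicitly give a coefficient of about $0.864$ for MAX 2SAT. The hardness of MAX CUT \cite{KKMO} excludes coefficients above $0.8786$ for that problem. A reduction to equal biases was conjectured by Austrin \cite{Aus} for the ordinary ratio of MAX 2SAT, and proved with computer assistance by Brakensiek, Huang, and Zwick \cite{BHZ}. Ours concerns a different inequality and needs no computer. Our hard instances use pairwise independence, as in Austrin and Mossel \cite{AM}, and a biased form of the construction of Feige and Schechtman \cite{FS}, in the spirit of \cite{Aus}. Halperin and Zwick \cite{HZ} already combined clauses of lengths one and four to bound the ordinary ratio.

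Section \ref{sec:not} introduces the relaxation and the rounding. Section \ref{sec:alg} treats MAX SAT, and Section \ref{sec:two} treats MAX 2SAT. Section \ref{sec:hard} constructs the hard instances, and Section \ref{sec:conc} lists what remains open.

\section{Notation and Preliminaries}
\label{sec:not}

We identify true with $+1$ and false with $-1$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

The relaxation has variables $b_i$ and $b_{ik}$, which stand for $E[x_i]$ and $E[x_ix_k]$. We require that $b_{ii}=1$ and that the matrix $(b_{ik}-b_ib_k)$ be positive semidefinite. Each clause $C_j$ of length at most seven also has a {\em local distribution} on the assignments to its variables, whose first and second moments must equal the $b_i$ and $b_{ik}$. Let $z_j$ be the probability that $C_j$ is satisfied under this distribution, and let $z_j=1$ for longer clauses. Maximizing $\sum_jw_jz_j$ is a semidefinite program of polynomial size. Its value $\SDP$ is at least $\OPT$.

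\begin{lemma}\label{lem:suff}
Suppose a polynomial-time rounding leaves each clause $C_j$ unsatisfied with probability at most
\begin{equation}\label{eq:goal}
\frac{1-\alpha}2+\alpha(1-z_j).
\end{equation}
Then for every $\epsilon>0$ there is a randomized polynomial-time algorithm with coefficient $\alpha-\epsilon$.
\end{lemma}

\begin{proof}
Summing (\ref{eq:goal}) over the clauses of an optimal solution gives $2E[w(S)]-W\ge\alpha(2\,\SDP-W)$. Solving the program and sampling with finite precision costs an arbitrarily small multiple of $W$. It therefore suffices to ensure that $2\,\OPT-W\ge W/5$.

To this end we first cancel equal weights of opposite unit clauses, which changes the advantage of no assignment. Suppose each variable is then given, independently with probability $\frac35$, the value preferred by its remaining unit clauses (or true, if it has none). Every clause is satisfied with probability at least $\frac35$, so $\OPT\ge\frac35W$.
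\end{proof}

{\em Rounding with slope} $\beta\in(0,1]$ is the following procedure. For $i\ne k$, let $\rho_{ik}$ be the correlation
$$\frac{b_{ik}-b_ib_k}{\sqrt{(1-b_i^2)(1-b_k^2)}},$$
or zero if the denominator vanishes. Draw jointly Gaussian standard normal variables $g_i$ with these correlations. Define $t_i\in[-\infty,\infty]$ by $2\Phi(t_i)-1=\beta b_i$. Set $Z_i=+1$ if $g_i\le t_i$, and $Z_i=-1$ otherwise. Then $E[Z_i]=\beta b_i$. The procedure commutes with negating a variable, so we may apply it directly to the literals of a clause.

A {\em pair} is a random $(Y_1,Y_2)\in\{\pm1\}^2$, with means $b_1,b_2$ and correlation $\rho$. We write $(Z_1,Z_2)$ for its rounding. When $|b_1|,|b_2|<1$, we put $b_i=\tanh u_i$ and
$$U=u_1+u_2,\qquad D=u_1-u_2,\qquad p=\cosh U-1,\qquad q=\cosh D-1,$$
$$P=\cosh u_1\cosh u_2=1+\frac{p+q}2.$$
The four outcomes of the pair have probabilities $(e^{\pm U}+\rho)/(4P)$ and $(e^{\pm D}-\rho)/(4P)$. So the pair exists exactly when $-e^{-|U|}\le\rho\le e^{-|D|}$, and
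\begin{equation}\label{eq:cutY}
2\Pr[Y_1\ne Y_2]=1-b_1b_2-\frac{\rho}{P}=\frac{\cosh D-\rho}{P}.
\end{equation}
Pairs with nonnegative correlation are easy to handle.

\begin{lemma}\label{lem:pos}
If $\rho\ge0$, then rounding with slope $\beta$ gives $\Pr[Z_1\ne Z_2]\ge\beta\Pr[Y_1\ne Y_2]$.
\end{lemma}

\begin{proof}
Let $\sigma=\sqrt{(1-\beta^2b_1^2)(1-\beta^2b_2^2)}$. Expanding $Z_1$ and $Z_2$ in Hermite polynomials and applying Cauchy--Schwarz gives $\Cov(Z_1,Z_2)\le\rho\sigma$. So it suffices to show that
$$1-\beta^2b_1b_2-\rho\sigma\ \ge\ 2\beta\Pr[Y_1\ne Y_2].$$
For $\rho=0$, which covers the case that some $|b_i|=1$, the two sides differ by $(1-\beta)(1+\beta b_1b_2)\ge0$.

Both sides are affine in $\rho$, so it remains to check $\rho=e^{-|D|}$. There the right side is $\beta\sinh|D|/P=\beta|b_1-b_2|$ by (\ref{eq:cutY}). Define $D'$ in the same way as $D$, but from the means $\beta b_1,\beta b_2$. The map $u\mapsto\operatorname{artanh}(\beta\tanh u)$ has derivative at most one, so $|D'|\le|D|$. Hence the left side is at least its value at $\rho=e^{-|D'|}$, which is $|\beta b_1-\beta b_2|$ by the same identity.
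\end{proof}

Now suppose $\rho=-R<0$. Since $e^{|U|}\le1/R$, we have
\begin{equation}\label{eq:feas}
U^2\le2p\le\frac{(1-R)^2}{R},\qquad D^2\le2q.
\end{equation}
Let $K=-P\cdot\Cov(Z_1,Z_2)$, so that
\begin{equation}\label{eq:cutZ}
2\Pr[Z_1\ne Z_2]=1-\beta^2b_1b_2+\frac KP.
\end{equation}
The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density (Plackett's identity). Thus
\begin{equation}\label{eq:K}
K=\frac{2P}{\pi}\int_0^R\exp\left(-\frac{(t_1+t_2)^2}{4(1-r)}-\frac{(t_1-t_2)^2}{4(1+r)}\right)\frac{dr}{\sqrt{1-r^2}}.
\end{equation}

\section{The Algorithm and its Analysis}
\label{sec:alg}

Let $\ell=(1-\alpha)/2$ and $h=(1+\alpha)/2$. The algorithm solves the relaxation, rounds with slope one, and then flips each variable independently with probability $\ell$.

\begin{lemma}\label{lem:main}
For some $\alpha>0.62$, the algorithm leaves each clause $C_j$ unsatisfied with probability at most $\ell+\alpha(1-z_j)$.
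\end{lemma}

Together with Lemma \ref{lem:suff}, this gives our first result.

\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm for MAX SAT with
$$E[w(S)]\ge0.62\,\OPT+0.19\,W.$$
\end{theorem}

Besides the fact that it preserves means, we need only the following property of the rounding. Its proof comes at the end of the section.

\begin{lemma}\label{lem:pair}
For every pair, rounding with slope one gives $\Pr[Z_1\ne Z_2]\ge0.84\Pr[Y_1\ne Y_2]$.
\end{lemma}

\proofof{Lemma \ref{lem:main}}
We compute with $\alpha=0.62$, so that $h=0.81$ and $\ell=0.19$. The finitely many numerical inequalities we use are strict, so they also hold for a slightly larger $\alpha$.

Consider a clause of length $k$. If $s$ of its literals are true before the flips, it ends up unsatisfied with probability $h^{k-s}\ell^s$. For $k\ge8$ this is at most $h^8<0.186<\ell$. For $k=1$ the lemma holds with equality.

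For $2\le k\le7$, let $N$ be the number of true literals under the local distribution, and let $N'$ be the number after the rounding and before the flips. Then $\Pr[N=0]=1-z_j$. Since $N(k-N)$ counts the pairs of literals that disagree, Lemma \ref{lem:pair} gives
\begin{equation}\label{eq:mom}
E[N']=E[N],\qquad E[N'(k-N')]\ge0.84\,E[N(k-N)].
\end{equation}

Suppose $k=2$. For $s\in\{0,1,2\}$ we have
$${\bf1}[s=0]=1-\frac s2-\frac{s(2-s)}2,\qquad h^{2-s}\ell^s=h\ell+\alpha^2\,{\bf1}[s=0]+\alpha\ell(1-s).$$
The first identity and (\ref{eq:mom}) give $\Pr[N'=0]\le(1-z_j)+0.08$. Also $E[1-N']=E[1-N]\le1-z_j$. By the second identity, the clause is unsatisfied with probability at most $h\ell+0.08\alpha^2+\alpha h(1-z_j)$. This suffices because $h\ell+0.08\alpha^2<0.185<\ell$.

Suppose $3\le k\le7$. We claim that for $s=0,\ldots,k$,
\begin{equation}\label{eq:table}
h^{k-s}\ell^s+(h^k-\ell)\left(1-\frac sk\right)\left(\frac{s}{0.84}-1\right)\le\ell.
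\end{equation}
For $s=0$ this is an identity, and for $s=k$ it says $\ell^k\le\ell$. The remaining values of the left side, rounded up, are all below $0.19$:
\begin{center}
\begin{tabular}{c|cccccc}
 & $s=1$ & $s=2$ & $s=3$ & $s=4$ & $s=5$ & $s=6$\\ \hline
$k=3$ & .1681 & .1865\\
$k=4$ & .1354 & .1898 & .1602\\
$k=5$ & .1060 & .1507 & .1678 & .1205\\
$k=6$ & .0810 & .1007 & .1225 & .1168 & .0765\\
$k=7$ & .0600 & .0509 & .0600 & .0632 & .0551 & .0341
\end{tabular}
\end{center}
Since $h^k\ge h^7>\ell$, it follows from (\ref{eq:table}) and (\ref{eq:mom}) that the clause is unsatisfied with probability at most
\begin{align*}
\ell+\frac{h^k-\ell}{k}\,E\left[(k-N')-\frac{N'(k-N')}{0.84}\right]
&\le\ell+\frac{h^k-\ell}{k}\,E[(k-N)(1-N)]\\
&\le\ell+(h^k-\ell)\Pr[N=0].
\end{align*}
Finally, $h^k-\ell\le h-\ell=\alpha$.
\qed

\proofof{Lemma \ref{lem:pair}}
By Lemma \ref{lem:pos} we may assume $\rho=-R<0$. By (\ref{eq:cutY}) and (\ref{eq:cutZ}), we must show that
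\begin{equation}\label{eq:need}
K\ge0.84R-0.16-0.16q.
\end{equation}

We first eliminate the thresholds. Define the odd function $t(u)$ by $2\Phi(t)-1=\tanh u$. Comparing the Gaussian measure of a square with that of its inscribed disk gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Hence $t'(u)=(1-\tanh^2u)/(2\phi(t))\le\sqrt{\pi/2}$. By (\ref{eq:feas}), it follows that $(t_1+t_2)^2\le\pi p$ and $(t_1-t_2)^2\le\pi q$. Put
$$R_0=\min(R,0.9),\qquad a=\frac{\pi}{4(1-r)},\qquad c=\frac{\pi}{4(1+r)},$$
and note that $a\ge\pi/4\ge c\ge\pi/8$. Then (\ref{eq:K}) gives
$$K\ge\frac2\pi\int_0^{R_0}H(p,q)\frac{dr}{\sqrt{1-r^2}},\qquad\mbox{where }H(p,q)=\left(1+\frac{p+q}2\right)e^{-ap-cq}.$$

We claim that $H(p,q)\ge1-(a-0.45)p-0.415\,cq$ for all $p,q\ge0$. On the line $q=0$, put $\zeta=ap/2$, so that $-\partial H/\partial p=e^{-2\zeta}(a-\frac12+\zeta)$. This is at most $a-0.45$, because $a-0.45\ge0.335$ and so
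$$(a-0.45)(1+2\zeta+2\zeta^2)-\left(a-\tfrac12+\zeta\right)\ge0.05-0.33\zeta+0.67\zeta^2>0.$$
At every point, the inequalities $y\le e^{y-1}$ and $a\ge c$ give
$$-\frac{\partial H}{\partial q}=\tfrac12e^{-ap-cq}\bigl(2c+c(p+q)-1\bigr)\le\tfrac12e^{2c-2}\le0.415\,c.$$
By convexity, the last step needs checking only at $c=\pi/8$ and $c=\pi/4$. Since $H(0,0)=1$, the claim follows.

Now let $\theta=\arcsin R_0$ and $Q=\sqrt{(1+R_0)/(1-R_0)}$. The integrals of $1/(1-r)$ and $1/(1+r)$ against $dr/\sqrt{1-r^2}$ over $[0,R_0]$ are $Q-1$ and $1-1/Q$. Therefore
$$K\ge\frac{2\theta}\pi-\left(\frac{Q-1}2-\frac{0.9\,\theta}\pi\right)p-0.2075\left(1-\frac1Q\right)q.$$
Since $Q\le\sqrt{19}$, the last term is at most $0.2075\cdot0.771\,q\le0.16q$. For the middle term, $\sqrt{1-R_0^2}\le1-R_0^2/2$ gives $Q-1\le(R_0-R_0^2/2)/(1-R_0)$. Also $0.9\,\theta/\pi\ge R_0/4$. So by (\ref{eq:feas}) the middle term is at most
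$$\left(\frac{R_0-R_0^2/2}{2(1-R_0)}-\frac{R_0}4\right)\frac{(1-R_0)^2}{2R_0}=\frac{1-R_0}8.$$

Thus (\ref{eq:need}) follows if $2\theta/\pi-(1-R_0)/8\ge0.84R-0.16$. For $R\ge0.9$, the left side exceeds $0.69$ and the right side is at most $0.68$. For $R\le0.9$, we need $\frac2\pi\arcsin R\ge0.715R-0.035$. Using $\arcsin R\ge R+R^3/6$ and $R^3\ge\frac34R-\frac14$, we get
$$\tfrac2\pi\arcsin R\ge0.636R+0.106R^3\ge0.7155R-0.0265,$$
which is enough.
\qed

\section{The Threshold for MAX 2SAT}
\label{sec:two}

Without long clauses we can dispense with the flips and simply round with slope $\alpha$. Let $\cut(\mu,\rho)$ be the value of $\Pr[Z_1\ne Z_2]$ when $Z_1$ and $Z_2$ both have mean $\mu$ and their Gaussians have correlation $\rho$. For $|\rho|<1$ and $2\Phi(t)-1=\mu$, differentiation gives
\begin{equation}\label{eq:conc}
\frac{\partial}{\partial\mu}\cut(\mu,\rho)=1-2\Phi\left(t\sqrt{\frac{1-\rho}{1+\rho}}\right).
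\end{equation}
So $\cut(\mu,\rho)$ is concave in $\mu$, and nonincreasing for $\mu\ge0$.

We define $\alpha_2$ as the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:def}
\cut(\alpha b,\rho)\ge\alpha\,\frac{(1-b^2)(1-\rho)}2\qquad\mbox{whenever }0\le b<1\mbox{ and }-\frac{1-b}{1+b}\le\rho\le0.
\end{equation}
The right side is $\alpha\Pr[Y_1\ne Y_2]$ for the pair with equal means $b$ and correlation $\rho$. Lemma \ref{lem:pair} and (\ref{eq:conc}) give $\alpha_2\ge0.84$. The case $b=0$ shows that $\alpha_2$ is at most the Goemans--Williamson constant, so $\alpha_2<0.879$. Numerically $\alpha_2\approx0.873$, attained near $b=0.18$ with $\rho$ at its lower limit. No proof below uses this numerical value.

The definition involves only equal means. The key lemma says that unequal means are no worse.

\begin{lemma}\label{lem:equal}
For every pair, rounding with slope $\alpha_2$ gives $\Pr[Z_1\ne Z_2]\ge\alpha_2\Pr[Y_1\ne Y_2]$.
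\end{lemma}

We first derive the algorithmic result from it. The matching hardness result is Theorem \ref{thm:hard2}.

\begin{theorem}\label{thm:two}
For every $\epsilon>0$, there is a randomized polynomial-time algorithm for MAX 2SAT with coefficient $\alpha_2-\epsilon$.
\end{theorem}

\begin{proof}
Round with slope $\alpha=\alpha_2$. A literal that is false with probability $f$ under a local distribution becomes false with probability $(1-\alpha)/2+\alpha f$. This gives (\ref{eq:goal}) for unit clauses. A clause with two literals is unsatisfied with probability
$$\tfrac12\bigl(\Pr[Z_1=-1]+\Pr[Z_2=-1]-\Pr[Z_1\ne Z_2]\bigr),$$
and the same expression in $Y_1,Y_2$ equals $1-z_j$. So Lemma \ref{lem:equal} gives (\ref{eq:goal}), and Lemma \ref{lem:suff} applies.
\end{proof}

For the rest of the section, let $\alpha=\alpha_2$ and $\kappa=\pi\alpha^2/2<1.214$. Define the odd increasing function $t(u)$ by $2\Phi(t)-1=\alpha\tanh u$.

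\begin{lemma}\label{lem:shape}
The function $\kappa\ln\cosh u-t(u)^2/2$ is convex. The derivative $t'(u)$ is nonincreasing in $|u|$, and $t'(0)=\sqrt\kappa$.
\end{lemma}

\begin{proof}
View $t$ as a function of $b=\tanh u$. Let $y=dt/db=\sqrt\kappa\,e^{t^2/2}$, and let $\psi(b)=(1-b^2)\,ty$, which is the derivative of $t^2/2$ with respect to $u$. Then $\psi$ is odd and $\psi'(0)=\kappa$. Since $dy/db=ty^2$,
$$\psi''(b)=\psi y^2(4+2t^2)-4by^2(1+t^2)-2ty.$$
For $b\ge0$ we have $by=(\Phi(t)-\frac12)/\phi(t)\le te^{t^2/2}$, and hence $by(1-\frac32t^2)\le t$. So at any $b\ge0$ with $\psi(b)\le\frac54b$,
$$\psi''(b)\le by^2\left(1-\tfrac32t^2\right)-2ty\le-ty\le0.$$
The condition $\psi(b)\le\frac54b$ holds for small $b\ge0$. As long as it holds, concavity gives the stronger bound $\psi(b)\le\kappa b$. By continuity it therefore holds on all of $[0,1)$.

It follows that $\psi'\le\kappa$ everywhere. The derivative of $\kappa\ln\cosh u-t^2/2$ is $\kappa b-\psi(b)$, which is thus nondecreasing. Finally, $t'(u)=(1-b^2)y$ is even, and the derivative of $\ln t'(u)$ is $\psi(b)-2b$, which is nonpositive for $u\ge0$.
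\end{proof}

\proofof{Lemma \ref{lem:equal}}
By Lemma \ref{lem:pos} we may assume $\rho=-R<0$. Negating both members of the pair if necessary, we may assume $U\ge0$. We have $Pb_1b_2=(p-q)/2$. So by (\ref{eq:cutY}) and (\ref{eq:cutZ}), the inequality to be proved is
\begin{equation}\label{eq:T}
K\ge T-\frac{(1-\alpha)^2}2\,q,\qquad\mbox{where }T=\alpha R-(1-\alpha)-\frac{1-\alpha^2}2\,p.
\end{equation}
Since $K\ge0$, we may assume $T>0$.

Consider the pair in which both $u_1$ and $u_2$ are replaced by $U/2$ and the correlation is kept. This pair exists, it has the same $T$, and it has $q=0$. Let $\bar K$ be its value of $K$, and let $\bar t=t(U/2)$. Then (\ref{eq:def}) says that $\bar K\ge T$. We now compare $K$ with $\bar K$.

Let $L=\ln(P/\cosh^2(U/2))=\ln(1+q/(2+p))$, so that $0\le L\le q/2$. The two parts of Lemma \ref{lem:shape} give
$$\frac{t_1^2+t_2^2}2\le\bar t^{\,2}+\kappa L,\qquad 0\le t_1+t_2\le2\bar t.$$
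For the second of these, note that $t(U/2+d)+t(U/2-d)$ is nonincreasing in $d\ge0$. Hence the exponent in (\ref{eq:K}) is
$$-\frac{t_1^2+t_2^2}{2(1+r)}-\frac{r(t_1+t_2)^2}{2(1-r^2)}\ \ge\ -\frac{\bar t^{\,2}}{1-r}-\frac{\kappa L}{1+r}.$$
Regard $r$ as a random variable on $[0,R]$, with density proportional to
$$\omega(r)=\frac{\exp(-\bar t^{\,2}/(1-r))}{\sqrt{1-r^2}},$$
which is the integrand for $\bar K$. Put $\delta=\max(0,\kappa E[1/(1+r)]-1)$. By Jensen's inequality,
$$K\ge\bar Ke^{L}\,E\left[e^{-\kappa L/(1+r)}\right]\ge Te^{-\delta L}\ge T-\frac{\delta T}2\,q.$$
So (\ref{eq:T}) follows once we show that $\delta T\le(1-\alpha)^2$. We may assume $\delta>0$.

By Lemma \ref{lem:shape} and (\ref{eq:feas}), $\bar t^{\,2}\le\kappa U^2/4\le(1-R)^2/(3R)$. Hence $(\ln\omega)'\ge-1/(3R)$ on $[0,R)$; that is, $\omega(r)e^{r/(3R)}$ is nondecreasing. So $E[r]$ is at least the mean under the density proportional to $e^{-r/(3R)}$ on $[0,R]$, which is
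$$\left(3-\frac1{e^{1/3}-1}\right)R>0.47R.$$
Since $1/(1+r)\le1-r/(1+R)$ on $[0,R]$, we obtain
$$\delta\le1.214\left(1-\frac{0.47R}{1+R}\right)-1\le\frac{0.214-0.356R}{1+R}.$$
From $\alpha<0.879$ we get $T\le0.879R-0.121$ and $(1-\alpha)^2>0.0146$. It remains to observe that
$$0.0146(1+R)-(0.214-0.356R)(0.879R-0.121)\ \ge\ 0.312R^2-0.217R+0.040\ >\ 0,$$
where the last quadratic has negative discriminant.
\qed

\section{The Hard Instances}
\label{sec:hard}

For clauses of length at most seven, our relaxation is the basic semidefinite relaxation. We use the following theorem of Raghavendra \cite{Rag}. Suppose an instance has $\SDP\ge cW$ and $\OPT\le sW$. Then, assuming the UGC, for every $\epsilon>0$ it is NP-hard to distinguish $\OPT\ge(c-\epsilon)W$ from $\OPT\le(s+\epsilon)W$ on instances built from the same types of clauses.

Call an instance an {\em $\alpha$-gap} if $2\,\OPT-W<\alpha(2\,\SDP-W)$. Given an $\alpha$-gap, we can take $s+\epsilon-\frac12<\alpha(c-\epsilon-\frac12)$. Repeated runs of an algorithm with coefficient $\alpha$ would then distinguish the two cases with high probability. So it suffices to construct $\alpha$-gaps, and we may assume $\alpha\le1$.

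\begin{theorem}\label{thm:hard}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no randomized polynomial-time algorithm for MAX SAT has coefficient $\alpha>3\sqrt5-6$, even on clauses of length at most four.
\end{theorem}

\begin{proof}
Let $f_0=\frac12+\frac\alpha6$ and $\lambda=4f_0^3$. The condition on $\alpha$ says that $f_0>(\sqrt5-1)/2$. Therefore
\begin{equation}\label{eq:gold}
f_0^4-\frac{1-\alpha}2=f_0^4+3f_0-2=(f_0^2+f_0-1)(f_0^2-f_0+2)>0.
\end{equation}
Take all $\binom n4$ clauses consisting of four positive literals, with equal weights summing to one. Add each unit clause $\bar x_i$ with weight $\lambda/n$.

Give each long clause the following local distribution. With probability $\frac19$ all four variables are true. Otherwise exactly one of them, chosen uniformly, is true. Each variable is then true with probability $\frac13$, and any two are both true with probability $\frac19$. So the local distributions have consistent moments and the covariance matrix is diagonal. This is a feasible solution that satisfies every long clause, and it shows that $2\,\SDP-W\ge1+\lambda/3$.

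An assignment that sets a fraction $f$ of the variables to false has advantage
$$1-2f^4+\lambda(2f-1)+O(1/n).$$
The main term is concave in $f$ and is maximized at $f_0$. By (\ref{eq:gold}), its value there is
$$1-2f_0^4+\frac{\lambda\alpha}3<\alpha\left(1+\frac\lambda3\right).$$
So for large $n$ the instance is an $\alpha$-gap.
\end{proof}

\begin{theorem}\label{thm:hard2}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no randomized polynomial-time algorithm for MAX 2SAT has coefficient $\alpha>\alpha_2$.
\end{theorem}

\begin{proof}
Choose $b$ and $\rho$ that violate (\ref{eq:def}). By continuity we may assume $-\frac{1-b}{1+b}<\rho<0$. Let $\lambda$ be $-2$ times the derivative (\ref{eq:conc}) at $\mu=\alpha b$, so that $\lambda\ge0$. By concavity, $2\cut(\mu,\rho)+\lambda\mu$ is maximized at $\mu=\alpha b$. Its maximum $M$ satisfies
\begin{equation}\label{eq:M}
M=2\cut(\alpha b,\rho)+\lambda\alpha b<\alpha\bigl((1-b^2)(1-\rho)+\lambda b\bigr).
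\end{equation}

Choose $\eta>0$ such that $[\rho-\eta,\rho+\eta]\subset(-\frac{1-b}{1+b},0)$. Let $g$ and $g'$ be $\rho$-correlated standard Gaussian vectors in $\mathbb R^d$. Fix a finite net on the unit sphere, and let $e$ and $e'$ be the net points nearest to $g/\|g\|$ and $g'/\|g'\|$. Call $(e,e')$ {\em good} if $|\langle e,e'\rangle-\rho|\le\eta$. For large $d$ and a fine enough net, this has probability at least $1-\eta$.

The instance has a variable $x_e$ for each net point. For each good $(e,e')$ it has the clauses $x_e\vee x_{e'}$ and $\bar x_e\vee\bar x_{e'}$, each weighted by the probability of $(e,e')$. It also has the unit clause $x_e$, weighted by $\lambda$ times the probability of $e$. The two clauses for $(e,e')$ contribute twice their common weight to the advantage if $x_e\ne x_{e'}$, and zero otherwise.

In the relaxation, give every variable mean $b$, and give $x_e$ and $x_{e'}$ covariance $(1-b^2)\langle e,e'\rangle$. This matrix is positive semidefinite, and the choice of $\eta$ ensures that all the local distributions exist. Hence
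$$2\,\SDP-W\ge(1-\eta)(1-b^2)(1-\rho-\eta)+\lambda b.$$

An assignment defines a function $F:\mathbb R^d\to\{\pm1\}$ by $F(g)=x_e$. Let $\mu=E[F(g)]$. The advantage of the assignment is at most $2\Pr[F(g)\ne F(g')]+\lambda\mu$. Borell's theorem \cite{Bor} states that for positively correlated standard Gaussian vectors $G,G'$, among sets $A,B$ of given measures, $\Pr[G\in A,\ G'\in B]$ is maximized by parallel halfspaces. We apply it with $G=g$, $G'=-g'$, $A=F^{-1}(1)$, and $B=-F^{-1}(-1)$. This gives
$$\Pr[F(g)\ne F(g')]=2\Pr[F(g)=1,\ F(g')=-1]\le\cut(\mu,\rho).$$
Thus $2\,\OPT-W\le M$. By (\ref{eq:M}), the instance is an $\alpha$-gap when $\eta$ is small.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Under the stated assumptions, the best coefficient for MAX SAT lies between $0.62$ and $3\sqrt5-6$. Is the upper bound the right answer? An algorithm attaining it would have ratio above $0.854$, and so would improve the best known ratio for MAX SAT. The analysis in Section \ref{sec:alg} uses only the first two moments of the number of true literals, and it is tightest for clauses of length four, so information about triples of literals may help. We also do not know the threshold for clauses of length at most three.

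\end{document}
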